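# When Density-Ratio Rejection Hurts: Sharp Bounds for Integral Probability Metrics on Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A density-ratio rejector abstains where an idealized distribution, chosen to lower a model's risk, has little mass relative to the data. KL regularization recovers Chow's rule, and integral probability metrics (IPMs) have been suggested as alternative regularizers. We determine what this replacement can cost. Our measure is *harm*: the amount by which the risk on accepted inputs exceeds the risk without rejection. We consider $M\ge3$ inputs and any fixed threshold in $(0,1)$. The worst case is taken over the data distribution, the $[0,1]$-valued conditional risk, the regularization weight and the minimizer.

For odd $M$, the maximum mean discrepancy of every strictly positive definite kernel has harm at least $\big((\sqrt M-1)/(\sqrt M+1)\big)^2$, and the identity kernel attains this value. For any IPM with distortion $\Delta$ from total variation, the harm $H$ satisfies $\Delta\le 2H\log(e/H)$. For $M\ge4$, both the logarithm and the constant $2$ are optimal as $\Delta\to0$. We also compute the harm of every 1-Wasserstein distance, and characterize the continuous convex regularizers that are harmless for a given data distribution.

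## 1 Introduction

A model is allowed to abstain so that its remaining predictions become more reliable. The optimal policy is Chow's rule, which rejects the inputs of highest conditional risk [4]. A much weaker requirement is that rejection should do no harm: the accepted inputs should be no riskier, on average, than the whole population.

Soen, Husain, Schulz and Nguyen [1] construct rejectors from *idealized distributions*. They minimize a fixed model's risk over input distributions, with a $\varphi$-divergence penalty, and threshold the resulting density ratio. Their Theorem 4.2 shows that the KL penalty recovers Chow's rule. Later work treats joint distributions [2] and deferral to an expert [3], with guarantees again based on $\varphi$-divergences. The conclusion of [1] suggests IPMs as another way to build idealized distributions. This is attractive because the maximum mean discrepancy (MMD) and the Wasserstein distance use the geometry of the inputs.

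We show that even the weak requirement fails for every IPM other than a multiple of total variation, and we quantify the failure. Rejection is known to lower accuracy on groups for which confidence scores are misleading [10]. Here the conditional risk is known exactly and the optimization is solved exactly, so the regularizer is the only cause.

Our results concern finite domains and thresholds in $(0,1)$. The last three are worst-case over data distributions.

- For a given data distribution, we characterize the harmless continuous convex regularizers by a contraction property (Theorem 3.2).
- We find the least harm of any kernel, exactly for odd $M$. It is $1-(4+o(1))/\sqrt M$, where $1$ is the largest possible harm (Theorem 4.1).
- We prove a dimension-free lower bound for every IPM, and construct IPMs on $M\ge4$ points that match it asymptotically, including its constant (Theorems 4.4 and 4.5).
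- We give an exact formula for the harm of 1-Wasserstein distances (Theorem 4.6).

All proofs are in the supplementary material.

## 2 Preliminaries

**Notation.** The input domain $\mathcal X$ has $M\ge3$ points. The data distribution $P$ has full support, so every density ratio exists. Expectations are under $P$. For a signed measure $\nu$ of total mass zero, let $\nu^\pm$ be its positive and negative parts and let $|\nu|=\nu^+(\mathcal X)$. Thus $|P-Q|$ is the total variation distance. We write $\langle\nu,g\rangle=\sum_x\nu(x)g(x)$ and $\operatorname{osc}(g)=\max g-\min g$. Finally, $\mathcal S=\{g:\min g=0,\ \max g=1\}$.

**Rejection via Density Ratios.** Let $L:\mathcal X\to[0,1]$ be the conditional risk of a fixed model, called $L'$ in [1]. Given a regularizer $D$ and $\lambda>0$, an idealized distribution is any

$$Q\in\operatorname*{argmin}_{Q'}\ \langle Q',L\rangle+\lambda D(P\,\|\,Q').\tag{1}$$

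Its density ratio is $\rho=Q/P$. At threshold $\tau\in(0,1)$, the rejector abstains on $R=\{\rho\le\tau\}$ and accepts $A=\{\rho>\tau\}$. The set $A$ is nonempty because $\mathbb E\rho=1$. The coverage is $P(A)$ and the selective risk is $\mathbb E[L\mid A]$.

Every $L$ is the conditional zero-one risk of a binary classifier for a suitable label distribution. Halving $L$ and $\lambda$ leaves $Q$ unchanged and makes that classifier Bayes optimal. Our lower bounds therefore also apply, halved, to Bayes optimal classifiers.

**Integral Probability Metrics.** An IPM [5] has the form

$$\gamma(P,Q)=\|P-Q\|=\sup_{f\in\mathcal F}|\langle P-Q,f\rangle|.$$

We assume throughout that $\gamma$ is a finite metric. Equivalently, $\|\cdot\|$ is a norm on measures of mass zero. Its dual is

$$N(g)=\max_{\|\nu\|\le1}\langle\nu,g\rangle,$$

and the maximizers form the subdifferential $\partial N(g)$. The seminorm $N$ vanishes exactly on constants. This duality is standard in distributionally robust optimization [8, 9], where it is used to compute optimal values. We use it to study level sets of the optimizer.

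Let $a,b$ be the best constants in $a|\nu|\le\|\nu\|\le b|\nu|$. The *distortion* of $\gamma$ is

$$\Delta(\gamma)=1-a/b.$$

Since $\operatorname{osc}$ is dual to $|\cdot|$, we have $\max_{\mathcal S}N=1/a$ and $\min_{\mathcal S}N=1/b$. The distortion is zero exactly for multiples of total variation.

Total variation is known to be, up to scale, the only nontrivial IPM that is also a $\varphi$-divergence [7]. This does not settle our question, because many harmless regularizers are not $\varphi$-divergences.

## 3 Harmless Idealized Distributions

**Definition 3.1.** The *harm* of a rejector is

$$\operatorname{harm}=\mathbb E[L\mid A]-\mathbb E[L]=\sum_{x\in R}P(x)\big(\mathbb E[L\mid A]-L(x)\big).\tag{2}$$

A regularizer is *harmless for $P$* if $\operatorname{harm}\le0$ for every $L$, $\lambda$, $\tau\in(0,1)$ and every solution of (1).

Chow's rule has nonpositive harm, and rejecting at random has zero harm. A rejector with harm $H>0$ therefore has selective risk at least $H$ above the optimum at the same coverage.

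Fix $P$ and write $\Omega(\rho)=D(P\,\|\,\rho P)$.

**Theorem 3.2.** *Let $\Omega$ be finite, continuous and convex on $\{\rho\ge0:\mathbb E\rho=1\}$. It is harmless for $P$ if and only if*

$$\Omega\big(\rho-\psi(\rho)+\mathbb E\psi(\rho)\big)\le\Omega(\rho)\tag{3}$$

*for every ratio $\rho$ and every nondecreasing $1$-Lipschitz $\psi:[0,\infty)\to\mathbb R$ that is constant on $[1,\infty)$.*

Condition (3) holds for $\varphi$-divergences with $\varphi$ finite and continuous on $[0,\infty)$. It also holds for the graph energies

$$\sum_{x,x'}w_{xx'}|\rho(x)-\rho(x')|^q,\qquad w_{xx'}\ge0,\quad q\ge1,\tag{4}$$

and it is preserved by sums. Input geometry can thus be used without harm, by penalizing variation of the ratio.

**Connections to Dirichlet Forms and H-Theorems.** Condition (3) is a one-sided, mean-preserving version of the contraction property of Beurling and Deny [12]. It is also a restricted form of monotonicity in the dispersive order [13]. The closest criterion we know is that of Gorban [11], who characterizes the convex divergences that decrease along all continuous-time Markov chains with equilibrium $P$. He observes that the Euclidean distance can fail his criterion. That result concerns a different property and does not bound selective risk.

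## 4 The Harm of Integral Probability Metrics

Fix $p\ge1$ and $\tau\in(0,1)$, and take $D=\gamma^p$. This includes both MMD and squared MMD. Let $H_\tau(\gamma)\in[0,1]$ be the supremum of (2) over $P$, $L$, $\lambda$ and the solutions of (1). All bounds on $H_\tau$ below hold for every such $p$ and $\tau$.

The lower bounds do not rely on unfavorable tie-breaking. For $p>1$, they hold over instances in which (1) has a unique solution. For $p=1$, requiring uniqueness loses at most a factor $1-\tau$ (Lemma B.2).

The failures have a common cause. An IPM sees only $P-Q$, so it prices the removal of mass without regard to how much mass was present. A frequent, difficult input can lose a small fraction of its mass while rare, easy inputs lose all of theirs.

### 4.1 Maximum Mean Discrepancy

For a strictly positive definite kernel $k$, the MMD [6] is given by $\|\nu\|^2=\langle\nu,\nu\rangle_k=\sum_{x,x'}k(x,x')\nu(x)\nu(x')$. Put $M_*=M$ for odd $M$ and $M_*=M-\frac1{M-1}$ for even $M$.

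**Theorem 4.1.** *Every strictly positive definite kernel $k$ satisfies*

$$H_\tau(\mathrm{MMD}_k)\ge\left(\frac{\sqrt{M_*}-1}{\sqrt{M_*}+1}\right)^2 .$$

*The identity kernel, equal to $1$ when $x=x'$ and $0$ otherwise, satisfies*

$$H_\tau(\mathrm{MMD}_k)\le\left(\frac{\sqrt{M}-1}{\sqrt{M}+1}\right)^2 .$$

For odd $M$ the two bounds coincide, so the kernel that ignores geometry is optimal. The constant has the form familiar from Wielandt's inequality [14]. As in the extremal case of that inequality, our construction adds two vectors of equal norm.

Harm is at most the rejection rate, so harm near $1$ requires low coverage. The same reversal of easy and difficult inputs also occurs at high coverage.

**Corollary 4.2.** *Let $w\in(0,1)$, $\xi>0$ and*

$$0<\tau_0<1-\frac{2(1-w)}{w(\sqrt{M_*}-1)}.$$

*For every strictly positive definite kernel, there is an instance with a unique idealized distribution such that, for all $\tau\in(0,\tau_0]$:*

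- *the coverage is $w$;*
- *the selective risk is at least $1-\xi$;*
- *every rejected input has risk at most $2/(\sqrt{M_*}+1)+\xi$.*

For example, take $M=10001$ and 80% coverage. Every such kernel has an instance where, at all thresholds up to $0.99$, the error exceeds 99% on accepted inputs and is below 2% on rejected inputs.

These instances choose $P$ after the kernel. For a given $P$, such as an empirical distribution, there is an exact test.

**Corollary 4.3.** *The regularizer $\mathrm{MMD}_k^2$ is harmless for $P$ if and only if $\langle\delta_x-P,\delta_{x'}-P\rangle_k\le0$ for all $x\ne x'$.*

A single pair of distinct inputs with positively correlated centered features is therefore enough to permit harm.

### 4.2 General IPMs

We use the convention $0\cdot\log(e/0)=0$.

**Theorem 4.4.** *For every IPM, $\Delta=\Delta(\gamma)$ and $H=H_\tau(\gamma)$ satisfy*

$$\Delta\le2H\log\frac eH\qquad\text{and}\qquad H\le\frac{\Delta}{(1-\Delta)(1-\tau)}.$$

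*In particular, $H=0$ if and only if $\gamma$ is a multiple of total variation.*

Neither bound depends on $M$. The logarithmic gap between them cannot be closed.

**Theorem 4.5.** *For $M\ge4$ and $\beta\in(0,1/4)$, there is an IPM $\gamma_\beta$ with*

$$H_\tau(\gamma_\beta)\le\beta\quad\text{for all }\tau\in(0,1),\qquad\Delta(\gamma_\beta)\ge1-(4\beta)^{2\beta}.$$

*Along this family, $\Delta\big/\big(2H\log(e/H)\big)\to1$ as $\beta\to0$.*

The optimal lower bound at small distortion is thus

$$H\ge(1-o(1))\,\frac{\Delta}{2\log(1/\Delta)}.$$

The construction spreads its distortion over about $\log(1/\beta)$ scales of differences in risk. A single instance exposes only one of these scales.

### 4.3 Wasserstein Distances

**Theorem 4.6.** *Let $W_d$ be the 1-Wasserstein distance of a metric $d$ on $\mathcal X$. Then*

$$H_\tau(W_d)=1-r,\qquad r=\min_{z}\ \min_{x,y\ne z}\frac{d(x,z)}{d(y,z)}.$$

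*If $\mathcal X$ lies in an $n$-dimensional normed space with the induced metric, then $H_\tau(W_d)\ge1-2/(M^{1/n}-1)$.*

Suppose all distances equal $1$, except for one pair at distance $\kappa\in(1,2]$. Then $H_\tau=\Delta=1-1/\kappa$. For fixed $\tau$, the upper bound of Theorem 4.4 therefore also has the right order as $\Delta\to0$.

## 5 Limitations and Conclusions

The recovery of Chow's rule in [1] cannot be extended, over all data distributions, to any IPM other than a multiple of total variation. For kernels on large domains, the worst case is an almost complete reversal of the correct decisions. Penalties of the form (4) use geometry and are harmless, although they need not recover Chow's rule.

Our bounds are worst-case and do not predict the harm on a particular dataset. On infinite domains they apply to finitely supported $P$ under the constraint $Q\ll P$. We do not treat continuous $P$, the endpoint $\tau=1$, or divergences that interpolate between IPMs and $\varphi$-divergences [17]. For even $M$, a small gap remains in Theorem 4.1. The constant in Theorem 4.4 is shown to be optimal only as $\Delta\to0$.

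# Supplementary Material

## A Proof of Theorem 3.2

Write $v=\psi(\rho)-\mathbb E\psi(\rho)$. Since $\psi(\rho)-\psi(0)\le\rho$, we have

$$\rho-v\ge\mathbb E\psi(\rho)-\psi(0)\ge0.$$

So $\rho-v$ is a ratio, and it is strictly positive if $v\ne0$. Note also that $\operatorname{harm}=\operatorname{Cov}(1_A,L)/P(A)$.

*Sufficiency.* Let $\rho$ be optimal. Choose $\eta\in(0,1-\tau)$ so that $\rho$ takes no value in $(\tau,\tau+\eta)$. For $\psi(z)=\min\{[z-\tau]_+,\eta\}$ we have $\psi(\rho)=\eta1_A$. Optimality and (3) give $\mathbb E[\rho L]\le\mathbb E[(\rho-v)L]$. Hence $\operatorname{Cov}(1_A,L)\le0$.

*Necessity.* Assume $v\ne0$ and fix $t\in(0,1)$. The map $F(z)=z-t(\psi(z)-\mathbb E\psi(\rho))$ is strictly increasing, with $F(0)>0$ and $F(1)\le1$. The ratio $\rho_t=F(\rho)=\rho-tv$ is strictly positive. So $\Omega$ has a subgradient $\zeta$ there:

$$\Omega(\rho')\ge\Omega(\rho_t)+\mathbb E[\zeta(\rho'-\rho_t)]\quad\text{for all ratios }\rho'.$$

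Thus $\rho_t$ is optimal for $L=\frac12-\lambda\zeta$, which lies in $[0,1]$ for small $\lambda$.

For $z\in(0,1)$, the set $\{\rho>z\}=\{\rho_t>F(z)\}$ is an acceptance set with threshold in $(0,1)$. Harmlessness gives $\operatorname{Cov}(1_{\{\rho>z\}},\zeta)\ge0$. Integrating against $\psi'(z)\,dz$ gives $\mathbb E[v\zeta]\ge0$. Therefore $\Omega(\rho)\ge\Omega(\rho_t)$, and letting $t\uparrow1$ proves (3). ∎

*The examples.* If $v\ne0$, convexity gives

$$\mathbb E\varphi(\rho)\ge\mathbb E\varphi(\rho-v)+\mathbb E[\varphi'_+(\rho-v)\,v].$$

The last term is the covariance of two nondecreasing functions of $\rho$, so it is nonnegative. The energies (4) satisfy (3) because $z\mapsto z-\psi(z)$ is $1$-Lipschitz.

## B Two Lemmas

If $Q=P$, nothing is rejected and the harm is zero. In all upper bounds we may therefore assume $Q\ne P$.

**Lemma B.1.** *Let $Q\ne P$ solve (1) with $D=\gamma^p$, and let $\nu$ be any positive multiple of $P-Q$. There is a nonconstant $g$ such that:*

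1. *$g\le L$, with equality on $\operatorname{supp}Q\supseteq A$;*
2. *$\nu/\|\nu\|\in\partial N(g)$;*
3. *$\langle\nu,g\rangle\le|\nu|$.*

*Moreover, $\nu>0$ on $R$. If $y\in A$ and $\nu(y)>0$, then*

$$\frac{P(x)}{P(y)}\le\frac{\nu(x)}{\nu(y)}\quad\text{for all }x\in R.\tag{5}$$

*Proof.* By first-order optimality, $\lambda\|\cdot\|^p$ has a subgradient $g$ at $P-Q$ with $\langle Q'-Q,L-g\rangle\ge0$ for all distributions $Q'$. So $L-g$ is minimal at every point of $\operatorname{supp}Q$. Adding a constant to $g$ gives (1) of the lemma.

Such a subgradient satisfies $N(g)=\lambda p\|P-Q\|^{p-1}>0$ and $\langle P-Q,g\rangle=N(g)\|P-Q\|$. This is the second claim. The first claim gives $\langle\nu,g\rangle\le\langle\nu,L\rangle\le|\nu|$, which is the third.

Finally, $(P-Q)/P$ is at least $1-\tau$ on $R$ and less than $1-\tau$ on $A$. This gives the remaining statements. ∎

For the lower bounds, let $N$ be differentiable at $g\in\mathcal S$. Put

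$$\mu=\frac{\nabla N(g)}{|\nabla N(g)|},\qquad\varepsilon(g)=\langle\mu^+,1-g\rangle.$$

**Lemma B.2.** *We have $H_\tau(\gamma)\ge\varepsilon(g)$. Over instances with a unique solution, the supremum of the harm is at least $\varepsilon(g)$ if $p>1$, and at least $(1-\tau)\varepsilon(g)$ if $p=1$.*

*Proof.* Assume $\varepsilon(g)>0$. Choose $y$ with $g(y)=1$, and let $R_0=\{x\ne y:\mu(x)>0\}$, which is nonempty. Since $\langle\mu,g\rangle>0$, the measure $\mu$ is negative at some point other than $y$. So we can let $U$ be the uniform distribution on $\mathcal X\setminus(R_0\cup\{y\})$. For $\eta>0$ and $0<t\le m<1-\eta^2$, define

$$P=m\mu^++(1-m-\eta^2)\delta_y+\eta^2U,\qquad Q=P-t\mu.\tag{6}$$

Both are distributions, and $P$ has full support. The ratio equals $1-t/m$ on $R_0$, is strictly larger at $y$, and is at least $1$ elsewhere.

*Optimality.* For any $Q'$, with $s=\|P-Q'\|$,

$$\langle Q',g\rangle+\lambda s^p\ge\langle P,g\rangle-N(g)s+\lambda s^p.$$

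By differentiability, equality holds exactly when $P-Q'$ is a nonnegative multiple of $\mu$. Take $\lambda=N(g)/(p\|t\mu\|^{p-1})$. The right side is then minimized at $s=\|t\mu\|$, uniquely if $p>1$. So $Q$ solves (1) for $L=g$, uniquely if $p>1$.

If $t=m$, then $Q(R_0)=0$, and no other point of the ray $\{P-t'\mu\}$ has this property. In that case, for every $p\ge1$, $Q$ is the unique solution for

$$L=\frac{g+\eta1_{R_0}}{1+\eta}\quad\text{with weight}\quad\frac{\lambda}{1+\eta}.\tag{7}$$

*Harm.* First take $m=1-\eta$, $t=(1-\tau)m$ and $L=g$. Then $R=R_0$. The point $y$ has mass at least $\eta-\eta^2$, and the rest of $A$ has mass $\eta^2$. As $\eta\to0$, we get $\mathbb E[L\mid A]\to1$ and $\mathbb EL\to1-\varepsilon(g)$.

Next take $t=m=1-\tau-\eta$ and use (7). Then $\rho(y)\ge Q(y)\ge\tau+\eta-\eta^2>\tau$, so again $R=R_0$. As $\eta\to0$, we get $\mathbb E[L\mid A]\to1$ and $\mathbb EL\to1-(1-\tau)\varepsilon(g)$. ∎

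## C Proof of Theorem 4.1

**Lower bound.** Here $N(g)^2=g^\top Gg$ for a positive semidefinite matrix $G$ whose null space is the constants. At nonconstant $g$, the gradient is $Gg/N(g)$.

Let $\sigma$ equal $0$ at one point $y$ and $\pm1$ elsewhere, with the signs as balanced as possible. The average of $G$ over all permutations of $\mathcal X$ is permutation invariant and annihilates constants. Hence there is $c>0$ such that, for every $f$, the average of $N(f)^2$ over relabelings is $c\sum_x(f(x)-\bar f)^2$, where $\bar f$ is the uniform mean.

For $f=1_y$, this sum is $(M-1)/M$. For $f=\sigma$, it is $M-1$ if $M$ is odd and $M-1-1/M$ if $M$ is even. The ratio of the two sums is $M_*$. So, after a suitable relabeling,

$$K:=\frac{N(\sigma)}{N(1_y)}\ge\sqrt{M_*}>1.$$

Put $f=K1_y+\sigma$ and $\nu=Gf$. Then

$$\langle\nu,K1_y-\sigma\rangle=K^2N(1_y)^2-N(\sigma)^2=0,\qquad\langle\nu,f\rangle>0.$$

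Thus $\langle\nu,\sigma\rangle=K\nu(y)>0$. Let $B=\{\sigma=1\}$. Since $1+\sigma=2\cdot1_B+1_y$ and $\nu$ has mass zero, $2\nu(B)+\nu(y)=K\nu(y)$. Therefore

$$|\nu|\ge\nu(B)+\nu(y)=\tfrac{K+1}{2}\,\nu(y).$$

The function $g=(f+1)/(K+1)$ lies in $\mathcal S$, and its normalized gradient is $\mu=\nu/|\nu|$. We have

$$g(y)=1,\qquad g\le\frac2{K+1}\ \text{ off }y,\qquad0<\mu(y)\le\frac2{K+1}.\tag{8}$$

Hence $\varepsilon(g)\ge\big(\frac{K-1}{K+1}\big)^2$, and Lemma B.2 applies.

**Upper bound.** Consider an instance with positive harm for the identity kernel, and take $g$ from Lemma B.1. Then $u=g-\bar g$ is a positive multiple of $P-Q$. Let $y$ be an accepted point of largest risk, and put

$$\theta=u(y),\qquad R'=\{x\in R:u(x)<\theta\}.$$

By (2) and Lemma B.1,

$$\operatorname{harm}\le\sum_{x\in R'}P(x)(\theta-u(x)).$$

So $R'$ is nonempty, and $\theta>0$ because $u>0$ on $R$. Let $n$ be the size of $R'$. For $x\in R'$ put $q_x=P(x)/P(y)$, and let $T=\sum_{x\in R'}q_x$. By (5), $q_x\le u(x)/\theta<1$. Also $P(y)\le1/(1+T)$ and $\sum q_x^2\ge T^2/n$. Thus

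$$\operatorname{harm}\le\frac{\theta}{1+T}\sum_{x\in R'}q_x(1-q_x)\le\alpha\omega,\qquad\alpha:=\frac T{1+T},\quad\omega:=\theta\Big(1-\frac Tn\Big).$$

At least one and at most $j=M-1-n$ points have $u<0$. At such points $Q>P$, so $g=L\ge0$ and $-u\le\bar g=g(y)-\theta\le1-\theta$. The positive values of $u$ sum to at least $\theta(1+T)$. Since $u$ sums to zero, $\theta(1+T)\le j(1-\theta)$. It follows that

$$\omega\Big(1+\frac{1+T}{j}\Big)\le1-\frac Tn.$$

Rearrange and multiply by $1-\alpha=1/(1+T)$. With $z=\sqrt{\alpha\omega}<1$, this gives the second inequality in

$$(1-z)^2\ge(1-\alpha)(1-\omega)\ge\frac\alpha n+\frac\omega j\ge\frac{2z}{\sqrt{nj}}\ge\frac{4z}{M-1}.$$

The other three follow from the AM–GM inequality. Hence $M(1-z)^2\ge(1+z)^2$, that is, $z\le(\sqrt M-1)/(\sqrt M+1)$. The harm is at most $z^2$. ∎

## D Proof of Corollary 4.2

Take $g$ from (8). Use (6) and (7) with $t=m=(1-w)/\mu(R_0)$. Then $P(R_0)=1-w$ and $P(y)=w-\eta^2$. Since $\mu(y)+\mu(R_0)=1$, (8) gives $\mu(y)/\mu(R_0)\le2/(K-1)$. For small $\eta$,

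$$\rho(y)\ge1-\frac{2(1-w)}{(K-1)(w-\eta^2)}>\tau_0.$$

In particular, $1-m-\eta^2=Q(y)>0$, so the parameters are admissible. The ratio is $0$ on $R_0$ and at least $1$ outside $R_0\cup\{y\}$. Every $\tau\in(0,\tau_0]$ therefore rejects exactly $R_0$. The risk bounds follow from (7) and (8) for small $\eta$. ∎

## E Proof of Corollary 4.3

Write $\tilde k(x,x')=\langle\delta_x-P,\delta_{x'}-P\rangle_k$. We have $Q-P=\sum_xP(x)\rho(x)(\delta_x-P)$ and $\sum_{x'}P(x')\tilde k(x,x')=0$. Hence

$$\|Q-P\|^2=-\tfrac12\sum_{x\ne x'}P(x)P(x')\,\tilde k(x,x')\,(\rho(x)-\rho(x'))^2.$$

If $\tilde k\le0$ off the diagonal, this has the form (4), and Theorem 3.2 applies.

Conversely, suppose $\tilde k(x,x')>0$ with $x\ne x'$. Let $U$ be uniform on $\mathcal X\setminus\{x'\}$, and set

$$Q=\tau P+(1-\tau)\big((1-\eta)\delta_x+\eta U\big),\qquad L(v)=\tfrac12-2\lambda\langle\delta_v-P,Q-P\rangle_k.$$

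For small $\lambda$, the risk $L$ lies in $[0,1]$. The objective at $Q'$ is a constant plus $\lambda\|Q'-Q\|^2$, so $Q$ is the unique solution. Only $x'$ is rejected. For small $\eta>0$, we have $L(x')<\frac12=\mathbb EL$, so the harm is positive. ∎

## F Proof of Theorem 4.4

**Lower bound.** Rescaling $\gamma$ changes neither $H$ nor $\Delta$, so assume $a=1$. Every subgradient $\nu$ of $N$ then satisfies $|\nu|\le\|\nu\|\le1$.

Let $h$ be the supremum of $\varepsilon(g)$ over the points of $\mathcal S$ where $N$ is differentiable. Lemma B.2 gives $h\le H$. Since $h\log(e/h)$ is increasing on $[0,1]$, it suffices to prove $\Delta\le2h\log(e/h)$.

*Step 1: all subgradients.* Adding a constant to $g$, or multiplying it by a positive number, does not change $\nabla N(g)$. So at every nonconstant point of differentiability, $\nu=\nabla N(g)$ satisfies

$$\langle\nu^+,\max g-g\rangle\le h\operatorname{osc}(g).\tag{9}$$

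For a finite convex function on $\mathbb R^M$, the subdifferential at $g$ is the closed convex hull of the limits of gradients at points tending to $g$ [15, Theorem 25.6]. Condition (9) is closed in $(\nu,g)$ and convex in $\nu$. It therefore holds for every nonconstant $g$ and every $\nu\in\partial N(g)$.

*Step 2: comparable functions.* Suppose $g,g'\in\mathcal S$ and $g\le g'$. The function $g_t=(1-t)g+tg'$ lies between them, so $g_t\in\mathcal S$. Moreover,

$$0\le(1-t)(g'-g)=g'-g_t\le1-g_t.$$

For almost every $t\in(0,1)$ and any $\nu_t\in\partial N(g_t)$, (9) gives

$$\frac{d}{dt}N(g_t)=\langle\nu_t,g'-g\rangle\le\langle\nu_t^+,g'-g\rangle\le\min\Big\{1,\frac h{1-t}\Big\}.$$

Integration yields

$$N(g')-N(g)\le h\log(e/h).\tag{10}$$

If instead $g'\le g$, apply this to $1-g\le1-g'$ and use $N(1-f)=N(f)$. So (10) holds for any two pointwise comparable elements of $\mathcal S$.

*Step 3: joining the extremes.* Choose $u\in\mathcal S$ with $N(u)=1/b=1-\Delta$. The convex function $N$ attains its maximum $1$ over $[0,1]^{\mathcal X}$ at a vertex $1_B$, where $B$ is nonempty and proper. Replacing $B$ by its complement if needed, we may assume it contains a maximizer of $u$.

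Then $u1_B\in\mathcal S$, and $u1_B$ lies below both $u$ and $1_B$. Two applications of (10) give

$$1=N(1_B)\le N(u1_B)+h\log(e/h)\le1-\Delta+2h\log(e/h).$$

**Upper bound.** Take $\nu=P-Q$ and $g$ from Lemma B.1. Since $P\le\nu/(1-\tau)$ on $R$, (2) gives

$$(1-\tau)\operatorname{harm}\le\langle\nu^+,\max g-g\rangle\le|\nu|\operatorname{osc}(g)-\langle\nu,g\rangle.$$

The second step adds the nonnegative term $\langle\nu^-,g-\min g\rangle$. Next,

$$|\nu|\operatorname{osc}(g)\le\frac ba\|\nu\|N(g)=\frac ba\langle\nu,g\rangle,\qquad\langle\nu,g\rangle\le|\nu|\le1.$$

Thus $(1-\tau)\operatorname{harm}\le b/a-1=\Delta/(1-\Delta)$. ∎

## G Proof of Theorem 4.5

**Construction.** For distinct $x_1,\dots,x_4$ and $s,t\in[0,\frac12]$, consider the measure

$$W\cdot\big[(1-s)\delta_{x_1}+s\delta_{x_2}-t\delta_{x_3}-(1-t)\delta_{x_4}\big],\qquad W=(4st)^\beta.\tag{11}$$

Let $N(g)$ be the largest pairing of $g$ with such a measure. The family is compact and closed under negation, and $N(g)>0$ for nonconstant $g$. Its convex hull is therefore the unit ball of an IPM $\gamma_\beta$ with dual $N$. The set $\partial N(g)$ consists of the convex combinations of the maximizing measures (11).

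Write $g_{(1)}\ge\dots\ge g_{(M)}$ for the sorted values of $g$. Since $s,t\le\frac12$ and $M\ge4$,

$$N(g)=\max_{s,t}\,WV,\qquad V=(1-s)g_{(1)}+sg_{(2)}-tg_{(M-1)}-(1-t)g_{(M)}.$$

**Distortion.** The indicator of two points has $N=1$. For $u=(1,\frac12,\dots,\frac12,0)$, put $v=(s+t)/2$. Then

$$N(u)\le\max_{0\le v\le1}(2v)^{2\beta}(1-v)\le(4\beta)^{2\beta},$$

because the maximum occurs at $v=2\beta/(1+2\beta)$. Hence $\Delta\ge1-(4\beta)^{2\beta}$.

**Harm.** Consider an instance with positive harm. Take $g$ from Lemma B.1 and $\nu=(P-Q)/\|P-Q\|$. Write $\nu$ as a convex combination of maximizing measures (11), and let $\operatorname{avg}$ denote averaging over this combination. Put $d=g_{(1)}-g_{(2)}$.

Each maximizing measure has $s,t>0$, $g(x_1)=g_{(1)}$ and $g(x_2)=g_{(2)}$, after exchanging $x_1,x_2$ if necessary when $s=\frac12$. Also, the left derivative of $WV$ in $s$ is nonnegative at the maximizer. This gives

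$$sd\le\beta V.\tag{12}$$

Every rejected $x$ has $\nu(x)>0$, so $L(x)\ge g(x)\ge g_{(2)}$. Every accepted point has risk at most $g_{(1)}$. Hence $\operatorname{harm}\le d\,P(R)$.

Since the harm is positive, some accepted $y$ has $g(y)=L(y)>g_{(2)}$. This $y$ is the unique maximizer of $g$, so $x_1=y$ in every term. Consequently,

$$\nu(y)=\operatorname{avg}[W(1-s)]>0,\qquad\nu(R)\le\operatorname{avg}[Ws].$$

By (5),

$$P(R)\le\frac{P(R)}{P(R)+P(y)}\le\frac{\nu(R)}{\nu(R)+\nu(y)}\le\frac{\operatorname{avg}[Ws]}{\operatorname{avg}[W]}.$$

By (12) and the third claim of Lemma B.1,

$$d\operatorname{avg}[Ws]\le\beta\operatorname{avg}[WV]=\beta\langle\nu,g\rangle\le\beta|\nu|\le\beta\operatorname{avg}[W].$$

Together these give $\operatorname{harm}\le\beta$.

Finally, Theorem 4.4 yields

$$1-(4\beta)^{2\beta}\le\Delta\le2H\log(e/H)\le2\beta\log(e/\beta).$$

The ratio of the two outer terms tends to $1$ as $\beta\to0$. ∎

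## H Proof of Theorem 4.6

By Kantorovich–Rubinstein duality [16], $W_d(P,Q)$ is the least expected distance over couplings of $P$ and $Q$, and $N(g)$ is the Lipschitz constant of $g$.

**Upper bound.** Take $g$ from Lemma B.1. Since $\langle P-Q,g\rangle=N(g)W_d(P,Q)$, an optimal coupling is supported on pairs $(x,z)$ with $g(x)-g(z)=N(g)d(x,z)$.

A rejected $x$ sends mass to some $z\ne x$ in $\operatorname{supp}Q$, where $g(z)=L(z)\ge0$. For any accepted $y$,

$$g(x)-g(z)\ge rN(g)\,d(y,z)\ge r\,(g(y)-g(z)).$$

Therefore

$$L(y)-L(x)\le g(y)-g(x)\le(1-r)(g(y)-g(z))\le1-r.$$

By (2), the harm is at most $1-r$.

**Lower bound.** Assume $r<1$, and let $x,y,z$ attain the minimum. Then $x$ is a nearest point to $z$ and $y$ is a farthest point. Rescale so that $d(y,z)=1$ and $d(x,z)=r$. For small $\eta>0$, set

$$L(x)=r+\eta,\qquad L(v)=(1-\eta)\,d(v,z)\quad\text{for }v\ne x.$$

For $p=1$ and $\lambda=1$, problem (1) sends the mass at each $v$ to the minimizers of $v'\mapsto L(v')+d(v,v')$. For $v\ne x$, the triangle inequality shows that $v$ itself is the unique minimizer. For $v=x$, the destination $z$ costs $r$ and staying costs $r+\eta$. Any other destination $v'$ costs at least $(1-\eta)r+d(x,v')$, which exceeds $r$ for small $\eta$.

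So the unique solution $Q$ moves all mass from $x$ to $z$ and changes nothing else. For $p>1$, take $\lambda=1/(pW_d(P,Q)^{p-1})$. The tangent to $s\mapsto\lambda s^p$ at $W_d(P,Q)$ has slope $1$, so the same $Q$ remains the unique solution.

Only $x$ is rejected. Put $P(x)=1-\eta$ and $P(y)=\eta-\eta^2$, and spread mass $\eta^2$ over the other points. As $\eta\to0$, we get $\mathbb E[L\mid A]\to1$ and $\mathbb EL\to r$.

**Normed spaces.** Let $z$ belong to a closest pair, at distance $d_0$, and let $d_1=\max_yd(y,z)$. The $M$ open balls of radius $d_0/2$ around the points are disjoint and lie in a ball of radius $d_1+d_0/2$. Comparing volumes gives $M\le(1+2d_1/d_0)^n$. Hence $r\le d_0/d_1\le2/(M^{1/n}-1)$. ∎
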